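# Exact Orders of Convergence of the 2D Rayleigh Quotient Iteration at Nonsingular Multiple 2D-Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Su and Bai proved that the 2D Rayleigh quotient iteration (2DRQI) converges locally at least quadratically at a crossing of two eigencurves with slopes of opposite sign. We ask what the order actually is, and whether the vector iterates converge. For almost every real symmetric pair with such a crossing, and a small initial error in almost any direction satisfying the constraints, the R-order is either $(2F_{2p-1})^{1/p}$ for an integer $p\ge2$, where $F_j$ are the Fibonacci numbers, or $(3+\sqrt5)/2$. The vectors converge in direction only in the last case. The same holds for complex Hermitian pairs when the crossing is on the top or bottom eigencurve, and in a weaker form otherwise. For matrices of size at least four, each of these orders occurs on an open set of such problems. We also give a modified choice of the 2D Ritz triplet that has local order at least $(3+\sqrt5)/2$ at every such crossing.

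## 1. Introduction

Let $A$ and $C$ be $n\times n$ Hermitian matrices with $C$ indefinite. A *2D-eigentriplet* of $(A,C)$ consists of real numbers $\mu,\lambda$ and a vector $x$ with

$$
(A-\mu C)x=\lambda x,\qquad x^HCx=0,\qquad x^Hx=1. \tag{1.1}
$$

Its components $(\mu,\lambda)$ and $x$ are a *2D-eigenvalue* and a *2D-eigenvector*. Su, Lu and Bai [1] introduced this problem as an algebraic form of eigenvalue optimization for $A-\mu C$. They proposed the 2DRQI in [2] and analyzed it in [3]; see also [4].

At a *nonsingular multiple* 2D-eigenvalue $(\mu_*,\lambda_*)$, exactly two eigencurves of $A-\mu C$ cross, with slopes of opposite sign. The set $\mathcal X_*$ of 2D-eigenvectors then contains more than one direction. By [3, Theorem 6.1], the 2DRQI iterates approach $(\mu_*,\lambda_*,\mathcal X_*)$ at least quadratically. That theorem gives no lower bound on the errors and does not say whether the vectors have a limit.

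We study both questions. Let $F_1=F_2=1$, $F_{j+1}=F_j+F_{j-1}$, and put

$$
\omega_p=(2F_{2p-1})^{1/p}\quad(p=2,3,\dots),\qquad \omega_\infty=\frac{3+\sqrt5}{2}\approx2.618. \tag{1.2}
$$

The number $\omega_p$ is the geometric mean of the first $p$ terms of $2,F_3/F_1,F_5/F_3,\dots$. Hence

$$
2<\sqrt[3]{10}<\sqrt[4]{26}<\sqrt[5]{68}<\sqrt[6]{178}<\cdots\longrightarrow\omega_\infty .
$$

Our results are local and assume exact arithmetic. They also assume $x_0^HCx_0=0$, which holds for the starting vector recommended in [2]. "Almost every" and "open" refer to the space of pairs having a nonsingular multiple 2D-eigenvalue.

1. For almost every real pair and almost every direction of a small initial error, the R-order is one of the numbers (1.2). If $p<\infty$, the vectors keep jumping between two different 2D-eigenvectors. The same holds for complex pairs when $\lambda_*$ is the largest or smallest eigenvalue of $A-\mu_*C$. For other complex pairs, the case $p=\infty$ is obtained only for each fixed step as the initial error tends to zero (Theorem 5.1).
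2. For $n\ge4$, every $\omega_p$ occurs on an open set of pairs and initial directions, real or complex (Theorem 5.2).
3. For an explicit class of extreme 2D-eigenvalues, every nearby start gives order exactly 2, unless the first step is exact (Theorem 5.3).
4. A modified choice of the Ritz triplet gives order at least $\omega_\infty$ for every pair, with no additional linear solve (Theorem 6.1).

The cause is the rule by which the 2DRQI chooses between two Ritz triplets. Typically one is far more accurate than the other, and the rule discards it in an eventually periodic pattern.

The best earlier bound for the 2DRQI at a crossing that we know of is the quadratic one in [3]. Kangal and Mengi [5] prove quadratic convergence of a subspace method at nonsmooth minimizers of the largest eigenvalue. Kressner, Lu and Vandereycken [6] obtain order $1+\sqrt2$ for a subspace method at smooth optimizers. Plestenjak's Gauss–Newton method [7] is quadratically convergent at generic smooth critical points. Computing an order from a periodic pattern of steps is a classical device, used for the Illinois method in [8]. A discontinuous choice of shift is also known to lower the order of the QR algorithm on a thin set of matrices [9].

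Section 2 sets up local coordinates, and Section 3 recalls the algorithm. Section 4 expands one step. Section 5 determines the orders, and Section 6 treats the modified iteration. Section 7 concludes.

## 2. Preliminaries

Throughout, $n\ge3$, and matrices and vectors are over $\mathbb F=\mathbb R$ or $\mathbb C$. Norms are Euclidean. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. A positive null sequence $r_k$ has *exact R-order* $\omega$ if $|\log r_k|^{1/k}\to\omega$.

### 2.1. A normal form

By [3, Theorems 2.2 and 2.3], $(\mu_*,\lambda_*)$ is a nonsingular multiple 2D-eigenvalue if and only if the nullspace of $A-\mu_*C-\lambda_*I$ is two-dimensional and $C$ is indefinite on it. The 2DRQI commutes with translations of $(\mu,\lambda)$ and with unitary changes of basis. We may therefore assume $\mu_*=\lambda_*=0$ and

$$
A=\begin{bmatrix}0&0\\0&D\end{bmatrix},\qquad
C=\begin{bmatrix}C_*&B^H\\B&E\end{bmatrix},\qquad
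C_*=\operatorname{Diag}(c_1,c_2), \tag{2.1}
$$

where $c_1>0>c_2$ and $D$ is invertible. These pairs form an open subset $\mathcal P_n$ of a real vector space, which we equip with Lebesgue measure. The matrix $D$ is definite exactly when $\lambda_*$ is the largest or smallest eigenvalue of $A-\mu_*C$.

Put

$$
\tau=c_1+c_2,\quad \gamma=\sqrt{-c_1c_2},\quad \rho=c_1-c_2=\sqrt{\tau^2+4\gamma^2},\quad d=(\tau,2\gamma^2),
$$

$$
T=D^{-1}(E-BC_*^{-1}B^H),\qquad \langle y,z\rangle=y^HDz,\qquad q(y)=\langle y,y\rangle .
$$

The form $\langle\cdot,\cdot\rangle$ may be indefinite, and $T$ is selfadjoint with respect to it.

Write $(y;z)$ for a vector partitioned as in (2.1). Up to unimodular factors, $\mathcal X_*$ consists of the vectors $(\xi_\alpha;0)$, where

$$
\xi_\alpha=\rho^{-1/2}\big(\sqrt{-c_2},\ \alpha\sqrt{c_1}\big)^T,\qquad \alpha\in\mathbb F,\ |\alpha|=1. \tag{2.2}
$$

Set $u_\alpha=C_*^{-1}\xi_\alpha$, $b_\alpha=B\xi_\alpha$ and $h_\alpha=D^{-1}Bu_\alpha$. We omit the index when $\alpha$ is fixed. The vectors $\xi$ and $C_*\xi/\gamma$ are orthonormal, and

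$$
\gamma^2u=C_*\xi-\tau\xi,\qquad
(2C_*-\tau I)\xi_\alpha=\rho\,\xi_{-\alpha},\qquad
\gamma^{-2}\xi\xi^HC_*+u\xi^H=C_*^{-1}. \tag{2.3}
$$

### 2.2. Local coordinates

Call $x$ *isotropic* if $x^HCx=0$. An isotropic unit vector near $\mathcal X_*$ is a scalar multiple of a unique vector

$$
(\xi_\alpha+\sigma u_\alpha;\ e) \tag{2.4}
$$

with $\sigma$ real and $\sigma,e$ small. Indeed, the ratio of its second entry to its first determines $\alpha$ through its argument and $\sigma$ through its modulus. By the implicit function theorem, isotropy is equivalent to

$$
\sigma=\sigma(\alpha,e)=-\operatorname{Re}(b^He)+O(\|e\|^2). \tag{2.5}
$$

Let $x(\alpha,e)$ be the normalization of (2.4). Then $\operatorname{dist}(x(\alpha,e),\mathcal X_*)\asymp\|e\|$.

We describe an iterate by its *state* $X=(\alpha,w,e)$, where $w=(\mu,\lambda)$, and write

$$
r=\|w\|,\qquad s=\|e\|,\qquad \delta=r+s .
$$

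## 3. Recap of the 2D Rayleigh quotient iteration

Given $(\mu_k,\lambda_k,x_k)$, the 2DRQI [2, 3] forms the subspace

$$
\mathcal V_k=\{v:\ (A-\mu_kC-\lambda_kI)v\in\operatorname{span}\{Cx_k,x_k\}\}. \tag{3.1}
$$

Near the target, $\mathcal V_k$ is two-dimensional and $C$ is indefinite on it, as Section 4 confirms. Choose an orthonormal basis $V_k$ such that $C_k=V_k^HCV_k$ is diagonal with positive first entry, and put $A_k=V_k^HAV_k$. A *2D Ritz triplet* is $(\nu,\theta,V_kz)$, where $(\nu,\theta,z)$ is a 2D-eigentriplet of the 2D Rayleigh quotient (2DRQ) $(A_k,C_k)$.

Let $z(\alpha)$ be given by (2.2) with $C_k$ in place of $C_*$, and let $a$ be the $(1,2)$ entry of $A_k$. If $a\ne0$, the 2DRQ has exactly two triplets up to phase:

$$
z=z(\pm|a|/a),\qquad \nu=\frac{z^HC_kA_kz}{\|C_kz\|^2},\qquad \theta=z^HA_kz. \tag{3.2}
$$

In particular, they depend smoothly on the $2\times2$ pair as long as its two matrices do not commute. If $a=0$, every $z(\alpha)$ gives a triplet, all with the same $(\nu,\theta)$.

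The next iterate is the Ritz triplet that minimizes

$$
|\mu_k-\nu|+|\lambda_k-\theta|. \tag{3.3}
$$

Our results do not depend on how ties are broken.

## 4. Perturbation analysis of one step

Fix a state with $\delta$ small and drop the index $k$. Primes denote the state of a Ritz triplet. All constants are uniform in $\alpha$ and locally uniform on $\mathcal P_n$. The leading terms will involve

$$
g=\mu h-\lambda\gamma^{-2}D^{-1}b,\qquad
f=-\mu Te-\lambda D^{-1}(I+\gamma^{-2}bb^H)e, \tag{4.1}
$$

$$
\kappa=q(g),\qquad m=\operatorname{Re}\langle g,f\rangle .
$$

### 4.1. Expansion of the projection subspace

**Lemma 4.1.** *We have $\mathcal V=\{(y;Zy):y\in\mathbb F^2\}$, where $\|Z\|=O(r)$ and*

$$
Zu=g+O(r\delta),\qquad Z\xi=f-\mathrm i\operatorname{Im}(b^He)\,g+O(rs\delta).
$$

*Proof.* Scale $x$ as in (2.4). The vector $(y;z)$ lies in $\mathcal V$ if and only if

$$
(A-\mu C-\lambda I)(0;z)-t_1Cx-t_2x=(\mu C+\lambda I)(y;0) \tag{4.2}
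$$

for some $t_1,t_2\in\mathbb F$. At $\delta=0$, the left side is an invertible linear function of $(z,t_1,t_2)$. For a right side $(R_1;R_2)$, its inverse gives

$$
z=D^{-1}\big(R_2-\gamma^{-2}b\,\xi^HC_*R_1\big). \tag{4.3}
$$

For small $\delta$ the system remains invertible, and (4.3) holds with error $O(\delta\|(R_1;R_2)\|)$. This defines $Z$ and shows $\|Z\|=O(r)$.

For $y=u$ we have $R_1=\mu\xi+\lambda u$ and $R_2=\mu Bu$. This gives the first expansion.

For $y=\xi+\sigma u$ we have $(y;0)=x-(0;e)$. The term $(\mu C+\lambda I)x$ can be absorbed into $t_1,t_2$, so we may take $R_1=-\mu B^He$ and $R_2=-(\mu E+\lambda I)e$. By (4.3) and the last identity in (2.3),

$$
Z(\xi+\sigma u)=f-(b^He)g+O(rs\delta).
$$

Subtracting $\sigma Zu$ and using (2.5) gives the second expansion. ∎

### 4.2. Properties of the 2DRQ

For real $t$ and $y=\xi+tu$, the value of $(y;Zy)^HC(y;Zy)$ is a quadratic polynomial in $t$. At $t=0$ it is $O(rs)$ and has derivative $2+O(r)$, so it has a zero $t=O(rs)$. Let $v_1$ be the resulting isotropic unit vector. Let $v_2$ be the normalized orthogonal projection of $Cv_1$ onto $\mathcal V$.

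Then $v_1,v_2$ is an orthonormal basis of $\mathcal V$. By Lemma 4.1 and (2.3),

$$
v_1=\big(\xi+O(rs);\ Z\xi+O(r^2s)\big),\qquad
v_2=\big(C_*\xi/\gamma+O(r);\ \gamma g+O(r\delta)\big). \tag{4.4}
$$

In this basis the 2DRQ is $(\widehat A,\widehat C)$, where $\widehat A=(a_{ij})$ and

$$
\widehat C=\begin{bmatrix}0&\hat\gamma\\ \hat\gamma&\hat\tau\end{bmatrix},\qquad
\hat\gamma=\gamma+O(r),\qquad \hat\tau=\tau+O(r),
$$

$$
a_{11}=O(r^2s^2),\qquad a_{21}=O(r^2s),\qquad a_{22}=\gamma^2\kappa+O(r^2\delta). \tag{4.5}
$$

In particular, $\widehat C$ is indefinite.

**Lemma 4.2.** *Every Ritz triplet satisfies*

$$
s'=O(r),\qquad r'=O(rs'),\qquad \lambda'=q(e')\,(1+O(s')).
$$

*Proof.* Unit vectors of $\mathcal V$ have lower block $O(r)$. The isotropic ones therefore lie within $O(r)$ of $\mathcal X_*$, which gives the first bound.

Let $Q$ be the orthogonal projector onto $\mathcal V$. Then $QAx'=\mu'QCx'+\lambda'x'$. The vectors $QCx'$ and $x'$ are orthogonal, with norms $(-\det\widehat C)^{1/2}=\hat\gamma$ and $1$. Since $\|QAx'\|=O(rs')$, the second bound follows. The last formula is $\lambda'=x'^HAx'$. ∎

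For $\kappa\neq0$, define two maps on states:

$$
\begin{aligned}
\mathsf S(\alpha,w,e)&=\big(\alpha,\ (m,0),\ f-\mathrm i\kappa^{-1}\operatorname{Im}\langle g,f\rangle\,g\big),\\
\mathsf R(\alpha,w,e)&=\big(-\alpha,\ 2\gamma^2\rho^{-2}\kappa\,d,\ 2\gamma^2\rho^{-1}g\big).
\end{aligned} \tag{4.6}
$$

**Lemma 4.3.** *Fix $\kappa_0>0$ and suppose $|\kappa|\ge\kappa_0r^2>0$. For small $\delta$ there are exactly two Ritz triplets up to phase. Their states are*

$$
\mathsf S(X)+\big(O(s),\,O(r^2s\delta),\,O(rs\delta)\big)
\quad\text{and}\quad
\mathsf R(X)+\big(O(\delta),\,O(r^2\delta),\,O(r\delta)\big).
$$

We call the choice of the first a *stay* and the choice of the second a *reversal*.

*Proof.* By (4.5), $\widehat A/a_{22}=\operatorname{Diag}(0,1)+O(s)$. Put $\hat\rho=(\hat\tau^2+4\hat\gamma^2)^{1/2}$. The noncommuting pair $(\operatorname{Diag}(0,1),\widehat C)$ has the triplets

$$
\big(0,\ 0,\ (1,0)^T\big),\qquad
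\big(2\hat\tau/\hat\rho^2,\ 4\hat\gamma^2/\hat\rho^2,\ (-\hat\tau,2\hat\gamma)^T/\hat\rho\big). \tag{4.7}
$$

By (3.2), the triplets of $(\widehat A/a_{22},\widehat C)$ differ from these by $O(s)$.

The second triplet gives the Ritz value $2\gamma^2\rho^{-2}\kappa d+O(r^2\delta)$. By (4.4) and (2.3), its Ritz vector is $(\xi_{-\alpha}+O(\delta);\,2\gamma^2\rho^{-1}g+O(r\delta))$. This proves the second formula.

The first Ritz vector is parallel to $v_1+\eta v_2$ with $\eta=O(s)$. Isotropy reads $2\hat\gamma\operatorname{Re}\eta+\hat\tau|\eta|^2=0$, so $\operatorname{Re}\eta=O(s^2)$. By (4.4) and Lemma 4.1,

$$
\alpha'=\alpha+O(s),\qquad e'=f+\mathrm it\,g+O(rs\delta)
$$

for some real $t=O(s)$. Lemma 4.2 gives $\lambda'=O(r^2s^2)$ and $\mu'=O(r^2s)$. The Galerkin equation $v_2^H(A-\mu'C-\lambda'I)x'=0$ now yields

$$
\mu'=\langle g,f\rangle+\mathrm it\kappa+O(r^2s\delta).
$$

Since $\mu'$ is real, we obtain $\mu'=m+O(r^2s\delta)$ and $t=-\kappa^{-1}\operatorname{Im}\langle g,f\rangle+O(s\delta)$. ∎

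### 4.3. The selection rule

Assume $|\tau|\ne2\gamma^2$. Put $\psi(w)=\lambda$ if $|\tau|<2\gamma^2$, and $\psi(w)=\tau\mu$ if $|\tau|>2\gamma^2$.

**Lemma 4.4.** *In the setting of Lemma 4.3 there is a constant $M$ with the following property. If $\delta$ is small and $|\psi(w)|\ge Mr^2$, then (3.3) selects the reversal when $\kappa\psi(w)>0$ and the stay when $\kappa\psi(w)<0$.*

*Proof.* The Ritz values $(\nu_{\mathsf S},\theta_{\mathsf S})$ and $(\nu_{\mathsf R},\theta_{\mathsf R})$ are $O(r^2)$, and

$$
(\nu_{\mathsf R}-\nu_{\mathsf S},\ \theta_{\mathsf R}-\theta_{\mathsf S})=2\gamma^2\rho^{-2}\kappa\,\big((\tau,2\gamma^2)+O(\delta)\big).
$$

Let $|\tau|<2\gamma^2$. For large $M$,

$$
|\lambda-\theta_{\mathsf S}|-|\lambda-\theta_{\mathsf R}|=\operatorname{sign}(\lambda)(\theta_{\mathsf R}-\theta_{\mathsf S}).
$$

The $\mu$-terms in (3.3) differ by at most $|\nu_{\mathsf R}-\nu_{\mathsf S}|<|\theta_{\mathsf R}-\theta_{\mathsf S}|$. Hence the sign of $\kappa\lambda$ decides. For $|\tau|>2\gamma^2$, exchange the two coordinates. ∎

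## 5. Convergence analysis of the 2DRQI

### 5.1. The limit iteration

Dropping the error terms of Section 4 gives a simpler iteration. Define

$$
\chi=\begin{cases}\kappa\,q(e),&|\tau|<2\gamma^2,\\ \kappa\,\tau\mu,&|\tau|>2\gamma^2.\end{cases}
$$

Here $q(e)$ records the sign of $\lambda$ (Lemma 4.2), which the map $\mathsf S$ does not retain. A state with $w,e\ne0$ is *regular* if $\chi>0$, or if $\chi<0$ and $m\neq0$. The *limit iteration* is

$$
Y_{k+1}=\mathsf R(Y_k)\ \text{ if }\chi(Y_k)>0,\qquad Y_{k+1}=\mathsf S(Y_k)\ \text{ if }\chi(Y_k)<0 .
$$

At step $0$ only, we use $\kappa\psi(w)$ in place of $\chi$, both here and in the definition of regularity. The successor of a regular state again has $w,e\ne0$; for a stay this follows from $\langle g,e'\rangle=m$.

An orbit is *regular* if all its states are. Its *word* is the sequence of letters $\mathsf S,\mathsf R$ that it uses, read from left to right.

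The maps (4.6) are homogeneous in $w$ and in $e$. They therefore induce a smooth map $\Phi$ on the open set of regular *normalized* states $\bar Y=(\alpha,w/\|w\|,e/\|e\|)$. A regular orbit is *stable* if $\bar Y_k$ converges to a periodic orbit of regular states at which the derivative of the return map with respect to $(w,e)$ has spectral radius less than one.

To a word we attach exponents $\ell_0=\ell_0'=1$ and

$$
(\ell_{k+1},\ell'_{k+1})=\begin{cases}(2\ell_k+\ell_k',\ \ell_k+\ell_k')&\text{for a stay},\\ (2\ell_k,\ \ell_k)&\text{for a reversal}.\end{cases} \tag{5.1}
$$

### 5.2. Main result

Given an *initial direction* $Y_0=(\alpha,w,e)\in\{|\alpha|=1\}\times\mathbb R^2\times\mathbb F^{n-2}$ and a small $\epsilon>0$, start the 2DRQI from

$$
(\mu_0,\lambda_0)=(\mu_*,\lambda_*)+\epsilon w,\qquad x_0=x(\alpha,\epsilon e). \tag{5.2}
$$

Let $X_k$ be the state of the $k$th iterate, with errors $r_k$ and $s_k$.

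**Theorem 5.1.** *For almost every pair in $\mathcal P_n$ and almost every $Y_0$, there are $p\in\{2,3,\dots,\infty\}$ and positive integers $\ell_k$ with $\ell_k^{1/k}\to\omega_p$ such that the following holds.*

*(i) For each fixed $k$, the ratio $r_k/\epsilon^{\ell_k}$ has a finite positive limit as $\epsilon\to0$.*

*Suppose in addition that $\mathbb F=\mathbb R$, or $D$ is definite, or $p<\infty$. Then there are $K,\epsilon_0>0$ such that for $0<\epsilon\le\epsilon_0$:*

*(ii) $(\epsilon/K)^{\ell_k}\le r_k\le(K\epsilon)^{\ell_k}$ for all $k$, and both $r_k$ and $\operatorname{dist}(x_k,\mathcal X_*)$ have exact R-order $\omega_p$.*

*(iii) The lines $\operatorname{span}\{x_k\}$ converge if $p=\infty$. If $p<\infty$, they have exactly two limit points, which make the angle $\arccos(|\tau|/\rho)>0$.*

The proof uses four lemmas. The first three concern the limit iteration alone, and in them $(\alpha_k,w_k,e_k)$ denotes $\bar Y_k$. The first lemma is the source of the list (1.2).

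**Lemma 5.1.** *The word of a regular orbit either consists eventually of stays, or eventually repeats the block $\mathsf S^{p-2}\mathsf{RR}$ for some $p\ge2$. In the first case put $p=\infty$. Then $\ell_k^{1/k}\to\omega_p$. If $p<\infty$, the orbit is stable.*

*Proof.* If step $k-1$ is a stay, then $g_k=\mu_kh_{\alpha_{k-1}}$. If it is a reversal, then $w_k$ is a positive multiple of $\kappa_{k-1}d$. By (2.3),

$$
\tau h_\alpha-2D^{-1}b_\alpha=-\rho h_{-\alpha},
$$

so $g_k$ is then a positive multiple of $-\kappa_{k-1}h_{\alpha_{k-1}}$. In both cases

$$
\operatorname{sign}\kappa_k=\operatorname{sign}q(h_{\alpha_{k-1}}),\qquad k\ge1. \tag{5.3}
$$

Suppose step $k-1\ge1$ is a reversal. By (4.6), $\chi_k$ has the sign of $\kappa_{k-1}\kappa_k$. By (5.3), this is the sign of $q(h_{\alpha_{k-2}})\,q(h_{\alpha_{k-1}})$. We obtain two rules:

- $\mathsf{SR}$ is always followed by $\mathsf R$.
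- $\mathsf{RR}$ is followed by $\mathsf R$ if and only if $q(h_{\alpha_0})\,q(h_{-\alpha_0})>0$.

If steps $k-1$ and $k$ are both reversals, then up to positive factors

$$
Y_{k+1}=\big(\alpha_{k-1},\ \kappa_kd,\ -\kappa_{k-1}h_{\alpha_{k-1}}\big). \tag{5.4}
$$

Suppose both letters occur infinitely often. By the two rules, after the first stay the reversals come in blocks of exactly two. Hence all stays take place at the same $\alpha$. By (5.3) and (5.4), every such block ends in the normalization of

$$
\big(\alpha,\ q(h_\alpha)d,\ -q(h_\alpha)h_\alpha\big).
$$

The normalized orbit is therefore eventually periodic, with block $\mathsf S^{p-2}\mathsf{RR}$ and $p\ge3$. If there are only finitely many stays, (5.3) and (5.4) show that the normalized orbit is eventually 2-periodic, and $p=2$.

In both cases the return map contains $\mathsf{RR}$. By (5.4) it is locally constant in $(w,e)$, so the orbit is stable.

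It remains to compute the exponents. After a reversal, $(\ell,\ell')=t(2,1)=t(F_3,F_2)$ for some $t$. After $j$ further stays, it is $t(F_{2j+3},F_{2j+2})$. Two more reversals give $2F_{2j+3}\,t(2,1)$. With $j=p-2$, one period thus multiplies the exponents by $2F_{2p-1}$. For $p=\infty$, the growth rate is the Perron root $\omega_\infty$ of $\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$. ∎

The next lemma collects the generic conditions that we need. It is proved in Appendix A. Let $\zeta_1,\dots,\zeta_{n-2}$ be the eigenvalues of $T$.

**Lemma 5.2.** *For almost every pair in $\mathcal P_n$ and almost every $Y_0$:*

*(i) $|\tau|\ne2\gamma^2$ and the orbit is regular.*

*(ii) $\det\big[\operatorname{Re}\langle h_{\alpha_k},T^{i+j}e_k\rangle\big]_{i,j=0}^{n-3}\neq0$ for every $k$.*

*(iii) The $\zeta_i$ are nonzero, the products $\zeta_i\zeta_j$ with $i\le j$ are distinct, and $\zeta_i^l\ne\zeta_j^l$ whenever $i\ne j$ and $l\ge1$.*

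**Lemma 5.3.** *Assume the conclusions of Lemma 5.2 and $p=\infty$. If $\mathbb F=\mathbb R$ or $D$ is definite, then the orbit is stable.*

*Proof.* From some index $k_0$ on, $\alpha_k=\alpha$ and $w_k=(\pm1,0)$. Write $h=h_\alpha$ and $e=e_{k_0}$. For $k\ge k_0$, the vector $e_{k+1}$ is a positive multiple of $-\mu_kLe_k$, where

$$
Ly=Ty-\mathrm i\,\frac{\operatorname{Im}\langle h,Ty\rangle}{q(h)}\,h .
$$

Moreover, $\mu_{k+1}$ has the sign of $-\operatorname{Re}\langle h,Te_k\rangle$.

We claim that the real-linear map $L$ has an algebraically simple real eigenvalue $\zeta_1$ of strictly largest modulus. We also claim that its eigenvector $y_1$ satisfies

$$
Ty_1=\zeta_1y_1,\qquad q(y_1)\ne0,\qquad \operatorname{Re}\langle h,y_1\rangle\ne0,
$$

and that $e$ has a nonzero component along $y_1$.

Order the $\zeta_i$ by decreasing modulus. By Lemma 5.2(iii), they are distinct, and only conjugates can have equal moduli. Write $e=\sum\beta_iy_i$ in eigenvectors of $T$.

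*Case $\mathbb F=\mathbb R$.* Here $L=T$. The $y_i$ are mutually orthogonal for the nondegenerate bilinear form $y^TDz$, so $y_i^TDy_i\ne0$. The determinant in Lemma 5.2(ii) equals

$$
\prod_i\beta_i\,h^TDy_i\ \prod_{i<j}(\zeta_i-\zeta_j)^2,
$$

so every $\beta_i\,h^TDy_i$ is nonzero. It remains to show that $\zeta_1$ is real.

Suppose it is not. Then $\vartheta=\arg\zeta_1$ is an irrational multiple of $\pi$ by Lemma 5.2(iii), and

$$
|\zeta_1|^{-2j}q(T^je)=2\operatorname{Re}\big(\mathrm e^{2\mathrm ij\vartheta}\beta_1^2\,y_1^TDy_1\big)+o(1),
$$

$$
|\zeta_1|^{-2j}\langle h,T^{2j+1}e\rangle=2\operatorname{Re}\big(\mathrm e^{2\mathrm ij\vartheta}\zeta_1\beta_1\,h^TDy_1\big)+o(1).
$$

Both sequences take both signs infinitely often. Since $e_{k_0+2j}$ is a positive multiple of $T^{2j}e$, so do $q(e_k)$ and $\mu_k$. As $\kappa_k=q(h)$, we get $\chi_k>0$ for some $k\ge k_0$. This is a contradiction.

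*Case $\mathbb F=\mathbb C$, $D$ definite.* The $\zeta_i$ are real, and the $y_i$ are orthogonal for $\langle\cdot,\cdot\rangle$. Factoring the determinant as above gives $\operatorname{Re}(\beta_i\langle h,y_i\rangle)\ne0$. We can therefore scale the $y_i$ so that $h=\sum y_i$. Then $\langle h,y_i\rangle=q(y_i)$ and $\operatorname{Re}\beta_i\ne0$.

Let $U$ be the real span of the $y_i$. Let $P$ be the $\langle\cdot,\cdot\rangle$-orthogonal projector in $U$ onto $h^\perp$. Then $\mathbb C^{n-2}=U\oplus\mathrm iU$, and

$$
Ly=Ty,\qquad L(\mathrm iy)=\mathrm iPTy\qquad(y\in U).
$$

Since $y_1\notin h^\perp$, the Rayleigh quotients of $T$ on $h^\perp$ have modulus less than $|\zeta_1|$. So do the eigenvalues of $PT$. This proves the claim.

Normalize $y_1$. By the claim, $\bar Y_k$ approaches the four states $(\alpha,(\pm1,0),\pm y_1)$, at which $\chi\neq0$ and $m\ne0$. The normalized map $\mathsf S$ is continuous at these states and maps this set into itself. Hence $\bar Y_k$ converges to a periodic orbit in the set, and $\chi<0$ on that orbit.

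The $w$-component of the normalized map $\mathsf S$ is locally constant. In the $e$-variables, the derivative of the return map has eigenvalues of modulus $|\zeta/\zeta_1|^N<1$, where $N$ is the period and $\zeta$ runs over the other eigenvalues of $L$. The orbit is therefore stable. ∎

The last lemma returns to the actual algorithm.

**Lemma 5.4.** *Let the orbit of $Y_0$ be regular.*

*(i) For each fixed $k$, the 2DRQI states satisfy $(\alpha_k,\epsilon^{-\ell_k}w_k,\epsilon^{-\ell_k'}e_k)\to Y_k$ as $\epsilon\to0$.*

*(ii) If the orbit is stable, then the 2DRQI follows its word, and Theorem 5.1(ii) and (iii) hold, for all small $\epsilon$. This is true, with the same word and constants, for all pairs and initial directions in a neighborhood of the given ones.*

*Proof.* Lemma 4.2 gives $r_{k+1}=O(r_k^2)$ and $s_{k+1}=O(r_k)$. Hence $\delta_k=O(2^{-k}\epsilon)$.

Let $k\ge1$, and suppose $\bar X_k$ lies in a fixed compact set $\mathcal K$ of regular states. Then $|\kappa_k|\asymp r_k^2$. If $|\tau|>2\gamma^2$, then $|\psi(w_k)|\asymp r_k$. If $|\tau|<2\gamma^2$, Lemma 4.2 shows that $\lambda_k$ has the sign of $q(e_k)$, that $|\lambda_k|\asymp s_k^2$, and that $r_k=O(\epsilon s_k)$. In both cases Lemma 4.4 applies for small $\epsilon$, so the sign of $\chi(X_k)$ determines the step. By Lemma 4.3,

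$$
\bar X_{k+1}=\Phi(\bar X_k)+O(2^{-k}\epsilon), \tag{5.5}
$$

$$
\begin{aligned}
r_{k+1}&\asymp r_k^2s_k, & s_{k+1}&\asymp r_ks_k &&\text{for a stay},\\
r_{k+1}&\asymp r_k^2, & s_{k+1}&\asymp r_k &&\text{for a reversal}.
\end{aligned} \tag{5.6}
$$

Step $0$ is handled in the same way, since $|\psi(w_0)|\asymp\epsilon$. Statement (i) now follows by induction from Lemma 4.3.

For (ii), let $\mathcal K$ be a compact neighborhood of the closure of $\{\bar Y_k:k\ge1\}$ whose states are regular for all nearby pairs. Let $(\alpha_\circ,z_\circ)$ be a point of the limiting periodic orbit, where $z$ stands for $(w,e)$. Choose a multiple $N$ of the period and a small $\eta>0$ such that $\Phi^N(\alpha_\circ,\cdot)$ maps the closed $\eta$-ball about $z_\circ$ into the $\eta/2$-ball. We may require that the intermediate states stay in the interior of $\mathcal K$ and use the letters of the periodic orbit.

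The limit orbit enters the smaller ball at some finite time. If $\epsilon$ and the neighborhood of the data are small, (5.5) shows that the 2DRQI follows the same letters until then and enters the larger ball.

As long as it follows the word inside $\mathcal K$, its $\alpha$-coordinate differs from that of $Y_k$ by at most the initial difference plus $\sum_jO(2^{-j}\epsilon)=O(\epsilon)$. After shrinking $\epsilon$ and the neighborhood once more, each subsequent block of $N$ steps therefore differs from $\Phi^N(\alpha_\circ,\cdot)$ by less than $\eta/2$. By induction, the 2DRQI follows the word and remains in $\mathcal K$ forever.

Let $K_1\ge1$ bound the ratios in (5.6) and their reciprocals. The scaled errors $(K_1^2r_k,K_1s_k)$ satisfy (5.6) with $\le$ in place of $\asymp$. The scaled errors $(K_1^{-2}r_k,K_1^{-1}s_k)$ satisfy it with $\ge$. Comparison with (5.1) gives

$$
(\epsilon/K)^{\ell_k}\le r_k\le(K\epsilon)^{\ell_k},\qquad
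(\epsilon/K)^{\ell'_k}\le s_k\le(K\epsilon)^{\ell'_k}.
$$

Since $\ell_{k-1}\le\ell_k'\le\ell_k$, both sequences have exact R-order $\omega_p$ by Lemma 5.1.

Finally, let $j_k$ be the number of reversals before step $k$. By (5.5), $(-1)^{j_k}\alpha_k$ converges to some $\alpha_\infty$. If $p=\infty$, then $j_k$ is eventually constant, so the lines converge. Otherwise their limit points are spanned by $(\xi_{\pm\alpha_\infty};0)$, and $|\xi_\alpha^H\xi_{-\alpha}|=|\tau|/\rho<1$. ∎

**Proof of Theorem 5.1.** By Lemma 5.2, the limit orbit is regular for almost all data. Lemma 5.1 supplies $p$ and the growth of the exponents, and Lemma 5.4(i) gives (i). Under the additional hypothesis, the orbit is stable by Lemma 5.1 or Lemma 5.3. Lemma 5.4(ii) then gives (ii) and (iii). ∎

### 5.3. Attainability of the orders

**Theorem 5.2.** *Let $n\ge4$, $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $2\le p\le\infty$. There is a nonempty open set of pairs in $\mathcal P_n$ and initial directions on which the conclusions (ii) and (iii) of Theorem 5.1 hold with this $p$.*

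*Proof.* By Lemma 5.4(ii), one stable orbit for each $p$ suffices. The data below are real, and the arguments apply over either field.

Let $3\le p<\infty$ and $n=4$. Choose $\beta>0$ with $2^{p-3}<1+\beta^2<2^{p-2}$. Take $c_1=1$ and $c_2=-1$, so that $\tau=0$ and $\gamma=1$. With $\xi_1,\xi_{-1}$ as the basis of the first block, put

$$
A=\operatorname{Diag}(0,0,1,-1),\qquad
C=\begin{bmatrix}0&1&0&\beta\\1&0&2&1\\0&2&1&2\beta\\ \beta&1&2\beta&2\beta-\frac12\end{bmatrix}.
$$

Then $T=\operatorname{Diag}(1,\tfrac12)$, $b_1=(0,\beta)^T$, $h_1=(2,-1)^T$ and $h_{-1}=(0,-\beta)^T$.

Start at $Y_0=(1,d,-h_1)$. There

$$
g=(0,2\beta)^T,\qquad f=2(2,\,1+\beta^2)^T,\qquad \kappa<0,\qquad m\ne0 .
$$

Since $\lambda=2$ and $q(e)=3$ are both positive, this state gives a stay, at step $0$ and at any later step.

As long as stays continue, $e_{j+1}$ is a real multiple of $(2,\,2^{-j}(1+\beta^2))^T$. At these states $\kappa>0$, and $m$ is a nonzero multiple of $4+2^{-j-1}(1+\beta^2)$. Step $j+1$ is therefore a stay if $1+\beta^2>2^{j+1}$ and a reversal if $1+\beta^2<2^{j+1}$.

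This gives $p-2$ stays in all, followed by a reversal. The next step is also a reversal, because $\chi$ then has the sign of $q(h_1)^2$. By (5.4) the orbit returns to $\bar Y_0$. It is regular, and it is stable by Lemma 5.1.

For $p=2$, keep $C_*$, $B$ and $T$, take $D=I$, and start at $(1,d,-h_1)$. Then $\chi>0$ at every step. For $n>4$, pad $D$ with an identity block and $B,T,e$ with zeros.

For $p=\infty$, take $c_1=1$ and $c_2=-\frac14$, so that $\tau>2\gamma^2$. Let $y$ be a real unit vector, put $D=I$ and $T=yy^T$, and choose $B$ with $h_1=y$. At $Y_0=(1,(-1,0),y)$ we have $g=-y$, $f=y$, $m=-1$ and $\chi<0$. Thus $Y_0$ is a regular fixed point of $\mathsf S$. Here $Lz=\operatorname{Re}(y^Tz)\,y$, so the derivative of $\Phi$ in $(w,e)$ is nilpotent, and the orbit is stable. ∎

### 5.4. Extreme 2D-eigenvalues

The next result needs no generic choice of the starting point.

**Theorem 5.3.** *Suppose that $D$ is definite, $\operatorname{rank}B=2$, and $|c_1+c_2|<2|c_1c_2|$. Start the 2DRQI sufficiently close to $(\mu_*,\lambda_*,\mathcal X_*)$ with isotropic $x_0$, and suppose $r_1\neq0$. Then every step $k\ge1$ is a reversal, $r_{k+1}\asymp r_k^2$, and the lines $\operatorname{span}\{x_{2k}\}$ and $\operatorname{span}\{x_{2k+1}\}$ have different limits. For $k\ge2$, the Ritz value discarded at step $k$ has error $O(r_k^{5/2})$.*

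*Proof.* We have $g=D^{-1}B(\mu u-\lambda\gamma^{-2}\xi)$. Since $B$ is injective and $u,\xi$ are independent, $\|g\|\asymp r$. Hence $|\kappa|\asymp r^2$, and $\kappa$ has the sign of $D$.

Let $k\ge1$ and $r_k\ne0$. By Lemma 4.2, $\lambda_k$ also has the sign of $D$, with $|\lambda_k|\asymp s_k^2$ and $r_k=O(r_{k-1}s_k)$. Lemma 4.4 therefore selects the reversal. Lemma 4.3 gives

$$
r_{k+1}\asymp r_k^2,\qquad s_{k+1}\asymp r_k,\qquad \alpha_{k+1}=-\alpha_k+O(\delta_k).
$$

Induction and the summability of $\delta_k$ prove the first three claims. The discarded Ritz value has error $O(r_k^2s_k)$, and $s_k\asymp r_k^{1/2}$ for $k\ge2$. ∎

## 6. Convergence analysis of a modified 2DRQI

The loss of order can be avoided by replacing (3.3) with two operations.

- **(M1)** Select the Ritz triplet $(\nu,\theta,x)$ with the largest $|x_k^Hx|$, and set $(\mu_{k+1},\lambda_{k+1},x_{k+1})=(\nu,\theta,x)$.
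- **(M2)** Replace $x_{k+1}$ by an isotropic unit vector $x\in\mathcal V_k$ that minimizes $\|(A-\mu_{k+1}C-\lambda_{k+1}I)x\|$.

Operation (M2) adapts Jia's refined Ritz vectors [10] and has a closed form. Let $W=(A-\mu_{k+1}C-\lambda_{k+1}I)V_k$ and $t=(W^HW)_{12}$. A minimizer is $V_kz(-|t|/t)$, or any $V_kz(\alpha)$ if $t=0$.

**Theorem 6.1.** *For every pair in $\mathcal P_n$ there are $K\ge1$ and $\epsilon_0>0$ with the following property. If $x_0$ is isotropic and $r_0,s_0\le\epsilon\le\epsilon_0$, then the modified iteration satisfies*

$$
r_{k+1}\le Kr_k^2s_k,\qquad s_{k+1}\le Kr_ks_k. \tag{6.1}
$$

*Consequently $r_k\le(K\epsilon)^{F_{2k+2}}$ and $s_k\le(K\epsilon)^{F_{2k+1}}$, so the R-order is at least $(3+\sqrt5)/2$. Operation (M2) may be omitted if $\mathbb F=\mathbb R$, or if $D$ is definite and $\operatorname{rank}B=2$.*

*Proof.* Use the notation of Section 4.2 and fix a large constant $M$. If $|a_{22}|\le Mr^2s$, then $\widehat A=O(r^2s)$ by (4.5), so every Ritz value is $O(r^2s)$.

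Otherwise, the triplets of $(\widehat A/a_{22},\widehat C)$ differ from (4.7) by $O(r^2s/|a_{22}|)=O(1/M)$. Since $x=v_1+O(\delta)$ and $|\tau|<\rho$, operation (M1) selects the first of them. Its Ritz value is again $O(r^2s)$. Thus $r'=O(r^2s)$ in both cases.

The vector $v_1$ is admissible in (M2), so (4.4) gives

$$
\|Ax'\|\le\|Av_1\|+O(r')=O(rs).
$$

Since $D$ is invertible, $s'=O(rs)$.

If $\mathbb F=\mathbb R$, then $\mathcal V$ has exactly two isotropic lines, given by the vectors in (4.7), and both are spanned by Ritz vectors. Hence (M1) alone returns $\pm v_1$. If $D$ is definite and $\operatorname{rank}B=2$, then $|\kappa|\asymp r^2$, and (M1) alone returns the stay of Lemma 4.3; the case $r=0$ is trivial. In both situations $s'=O(rs)$.

For small $\epsilon$ the iterates remain in the neighborhood where these estimates hold, which proves (6.1). The Fibonacci bounds follow by induction, applied to $Kr_k$ and $Ks_k$. ∎

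For (M1) alone, the order $(3+\sqrt5)/2$ cannot be raised in general. On the open set constructed for $p=\infty$ in Theorem 5.2, every step is a stay, so (M1) and (3.3) produce the same iterates.

## 7. Conclusions

At a nonsingular multiple 2D-eigenvalue, the 2DRQI has no single order of convergence. For generic real problems, and for generic complex problems at an extreme 2D-eigenvalue, its R-order is one of the numbers (1.2), and all of these occur for suitable pairs of any size $n\ge4$. In these cases the vectors converge in direction only when the order is maximal. Selecting the Ritz triplet by its vector, with a residual refinement in the complex case, gives order at least $(3+\sqrt5)/2$ for every pair.

One case of the classification is incomplete. For complex pairs with indefinite $D$ and $p=\infty$, we have determined the exponent of every fixed step, but not a bound uniform in the number of steps.

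## Appendix A. Proof of Lemma 5.2

For each finite word, including the empty one, apply the corresponding maps (4.6) to $Y_0$, disregarding the sign of $\chi$. At the resulting state consider

$$
\kappa,\qquad m,\qquad \mu,\qquad q(e),\qquad \det\big[\operatorname{Re}\langle h_\alpha,T^{i+j}e\rangle\big]_{i,j=0}^{n-3}.
$$

Add to this list the initial $\lambda$, the number $\tau^2-4\gamma^4$, the determinant of $T$, and the discriminants expressing the other conditions in (iii). These discriminants are symmetric polynomials in the $\zeta_i$, hence polynomials in the entries of $T$. The list is countable, and the lemma holds wherever all its members are defined and nonzero.

Each member is a quotient of real analytic functions of $(c_1,c_2,B,D,E,\alpha,w,e)$. If singular $D$ are admitted, this parameter space is connected for $\mathbb F=\mathbb C$. For $\mathbb F=\mathbb R$ it has one component for each $\alpha=\pm1$. A real analytic function that is not identically zero on a connected manifold vanishes only on a null set. It therefore suffices to find, for each $\alpha$, one point at which all members are defined and nonzero.

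Let $\mathbf 1$ be the vector of ones, and take

$$
c_1=2,\quad c_2=-1,\quad D=I,\quad B=[\mathbf 1,\ 0],\quad w=d=(1,4),\quad e=\mathbf 1 .
$$

Choose $E$ so that $T$ is diagonal with distinct primes on its diagonal. Then (iii) holds, $\lambda\ne0$ and $|\tau|\ne2\gamma^2$. For every $\alpha$,

$$
b=\mathbf 1/\sqrt3,\qquad h=\tfrac12b,\qquad g=\tfrac12(\mu-\lambda)b,\qquad f=-\big(\mu T+\lambda(I+\tfrac12bb^T)\big)e .
$$

Consider the states in which $w$ is a nonzero multiple of $(1,0)$ or $(1,4)$, and the entries of $e$ are real, nonzero and of one sign. At such a state, $g$ and $f$ each have real nonzero entries of one sign. Hence $\kappa$, $m$, $\mu$ and $q(e)$ are nonzero, and both maps (4.6) preserve this class of states.

Finally, the determinant equals the product of all entries of $h$ and $e$, multiplied by $\prod_{i<j}(\zeta_i-\zeta_j)^2$, so it is nonzero. The exceptional data thus form a null set, and Fubini's theorem completes the proof. ∎
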